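# A Short Coupling Proof of the CD Sampling Theorem

Claude

*Autonomous unpublished manuscript*

Class-dependent (CD) sampling generates Monte Carlo trials for antijoin cardinality estimation without building the relations being sampled. Rusu, Zhuang, Wu, and Jermaine [2015] proved that its output distribution asymptotically agrees with that of naive sampling. Their theorem fixes the model and the outer sample size, assumes that records share no matches, and lets the inner relation grow while its sampling ratio tends to a limit in (0, 1). In this article, we give a short, self-contained proof of this theorem. We view both procedures as sequences of urn draws and drive them with the same random numbers. One union bound completes the argument, and no hypergeometric probability is evaluated. The proof also bounds the total variation distance by $2t^2/|S|$. Here $S$ is the inner relation, $t$ is the outer sample size times the maximum number of matches per record, and the inner sample must include at least $t$ tuples and omit at least $t$ tuples.

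## 1. INTRODUCTION

The antijoin of an outer relation $R$ with an inner relation $S$ consists of the records of $R$ that have no match in $S$. Its size is hard to estimate from samples $R' \subseteq R$ and $S' \subseteq S$, because a record can lose all of its matches to sampling. The estimator of Rusu et al. [2015] corrects for this loss by simulating the sampling process many times under a learned model of the data. A literal simulation is too slow for a query optimizer, so they replace it with CD sampling, which ignores the dependence among records that have equally many matches. Their Theorem 6.1 justifies the replacement asymptotically. Its proof computes limits of conditional hypergeometric probabilities, record after record. These computations can be avoided by looking at one match at a time.

*Motivating Example.* Let $|S| = 1000$ and $|S'| = 100$, and suppose that $R'$ has two records, each with a single match of its own. Under naive sampling, the first match lands in $S'$ with probability $100/1000$. The second does so with probability $99/999$ or $100/999$, depending on the first. CD sampling uses $100/1000$ both times. All these numbers lie in $[0.099, 0.101]$. Make each decision by comparing its probability with a uniform random number, and give the two procedures the same two numbers. They can disagree only if a number falls in that interval, which happens with probability at most $0.004$.

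*Problem Statement and Contributions.* Our goal is a simpler proof of the CD sampling theorem at its full strength. We obtain the following.

- We prove the theorem by the argument of the example. The proof invokes no lemma from the original article and no approximation result from elsewhere.
- The same proof gives a nonasymptotic bound. Suppose that each record has at most $m$ matches, none of them shared, and that $m|R'| \le |S'| \le |S| - m|R'|$. Then the two output distributions differ by at most $2m^2|R'|^2/|S|$ on every event.

Coupling through shared uniform numbers is a classical technique [Lindvall 1992]. Our contribution is to apply it to this theorem by splitting both procedures into single draws.

*Organization.* Section 2 defines the two procedures, and Section 3 reviews the existing proof. Section 4 gives the new proof. Section 5 discusses related work, and Section 6 concludes.

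## 2. THE SAMPLING EQUIVALENCE PROBLEM

We use the model of Rusu et al. [2015]. The *class* of a record of $R$ is its number of matches in $S$. Classes are independent with distribution $\vec p = [p_0, \dots, p_m]$, and no two records share a match. Each procedure assigns a count to every record of $R'$ and returns the *sample match frequency histogram* $h'$, where $h'[j]$ is the number of records with count $j$.

*Naive Sampling.* The samples $R'$ and $S'$ are drawn independently, each uniformly without replacement. The count of a record is its number of matches in $S'$. Since $R'$ is chosen without regard to the classes, its records again have independent classes with distribution $\vec p$. Tuples of $S$ that match no record of $R'$ matter only through the total $|S|$. As in the original theorem and its proof, $|S|$ and $|S'|$ are treated as prescribed numbers. Section 4.3 also covers random sizes.

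*CD Sampling.* Let $\mathrm{Hypergeometric}(N, i, K)$ be the distribution of the number of red balls in $i$ draws without replacement from an urn of $N$ balls, $K$ of them red. CD sampling is shown in Algorithm 1.

> **ALGORITHM 1:** CD Sampling [Rusu et al. 2015, Algorithm 3]
>
> **Input:** $\vec p$, $|R'|$, $|S|$, $|S'|$. **Output:** $h'$.
>
> 1. Give the $|R'|$ records independent classes with distribution $\vec p$.
> 2. Set $N_S = |S|$ and $N_{S'} = |S'|$.
> 3. For $i = m$ down to $0$:
>    - (a) Give each class $i$ record an independent $\mathrm{Hypergeometric}(N_S, i, N_{S'})$ count.
>    - (b) Decrease $N_S$ by $i$ for each class $i$ record, and decrease $N_{S'}$ by the sum of their counts.
> 4. Return the histogram of the counts.

The original pseudocode performs steps 1 and 3(a) with multinomial calls. This is the same procedure, since a multinomial vector is by definition the histogram of independent, identically distributed draws.

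Theorem 6.1 of Rusu et al. [2015] states that, for fixed $m$, $\vec p$, and $|R'|$,

$$
\sup_{v}\ \bigl|\mathrm{Prob}(h'_{\mathrm{naive}} = v) - \mathrm{Prob}(h'_{\mathrm{CD}} = v)\bigr| \longrightarrow 0 \tag{1}
$$

as $|S'|, |S| \to \infty$ with $|S'|/|S| \to p \in (0,1)$. The supremum ranges over all possible histograms.

## 3. THE EXISTING PROOF

The only earlier proof we know is the original one, which its authors credit largely to an anonymous reviewer. It first observes that the classes in $R'$ have the same distribution under both procedures, and it conditions on them. Four steps follow.

- The naive counts are identified as multivariate hypergeometric. Grouping and conditioning properties of that family give the distribution of one count given the earlier ones.
- The hypergeometric probabilities of both procedures are expanded into products and shown to have the same binomial limit.
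- The ratio of the joint probabilities is shown to tend to 1. This is done for two records and then iterated within a class and across classes.
- Convergence is transferred from count vectors to histograms, using the fact that $m$ and $|R'|$ are fixed.

We retain the opening observation and need none of the four steps.

## 4. COUPLING THE TWO PROCEDURES

### 4.1. High-Level Description

Both procedures draw balls from an urn and differ only in which earlier draws they deduct from it. When there are few draws, this choice hardly changes the fraction of red balls. We therefore never compute that fraction. It is enough to confine it to one short interval, valid for both procedures and for every history.

### 4.2. The Theorem

**THEOREM 4.1.** *In the model of Section 2, let $t = m|R'|$ and suppose that $t \le |S'| \le |S| - t$. Then, for every $\vec p$ and every set $A$ of histograms,*

$$
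\bigl|\mathrm{Prob}(h'_{\mathrm{naive}} \in A) - \mathrm{Prob}(h'_{\mathrm{CD}} \in A)\bigr| \le \frac{2t^2}{|S|}. \tag{2}
$$

This contains the original theorem. If $t$ is fixed, $|S| \to \infty$, and $|S'|/|S| \to p \in (0,1)$, then the size condition eventually holds, and taking $A = \{v\}$ gives Eq. (1).

**PROOF.** Give the records of $R'$ the same random classes in both procedures, and list the records in decreasing order of class. Start with an urn of $|S|$ balls, $|S'|$ red and the rest white. Each procedure can be run by making $i$ draws for every class $i$ record and counting the red ones.

- Naive sampling inspects the matches one at a time, with red meaning "in $S'$." No tuple is inspected twice and, given the answers so far, the rest of $S'$ is a uniform subset of the uninspected tuples. So these are draws without replacement from the urn.
- CD sampling lets each record draw without replacement from its own urn of $N_S$ balls, $N_{S'}$ of them red. By step 3(b), this is the initial urn less one ball of the drawn color for each draw made in a higher class.

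There are at most $t$ draws, so every draw is made from the initial urn with fewer than $t$ balls missing. That urn has more than $|S'| - t \ge 0$ red balls, more than $|S| - |S'| - t \ge 0$ white balls, and at most $|S|$ balls in all. Hence every draw is well defined, and the fraction of red balls always lies in

$$
I = \left[\frac{|S'| - t}{|S|},\ \frac{|S'| + t}{|S|}\right].
$$

Let $U_1, \dots, U_t$ be uniform on $[0,1]$, independent of each other and of the classes. In each procedure, make the $k$th draw red exactly when $U_k$ is below that procedure's current red fraction. Since $U_k$ is independent of the earlier draws, each procedure keeps its distribution.

If $U_k$ is to the left of $I$, both draws are red. If it is to the right, both are white. The $k$th draw belongs to the same record in both procedures, so the histograms coincide unless some $U_k$ lies in $I$. The left side of Eq. (2) is therefore at most

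$$
\mathrm{Prob}(h'_{\mathrm{naive}} \ne h'_{\mathrm{CD}}) \le \sum_{k=1}^{t} \mathrm{Prob}(U_k \in I) = \frac{2t^2}{|S|}. \qquad \square
$$

### 4.3. Discussion

The proof is complete, and the following remarks concern only its scope.

*Random Relation Sizes.* If $S$ consists exactly of the matches of a randomly generated $R$, then $|S|$ is random and depends on the classes. The same coupling handles this reading of the theorem. Fix $m$, $\vec p$, and $|R'|$. Suppose that the sizes used by each procedure satisfy $|S| \to \infty$ and $|S'|/|S| \to p \in (0,1)$ in probability.

Share the classes as before, generate each procedure's sizes conditionally on them, and take the $U_k$ independent of all this. Let $0 < \varepsilon < \min(p, 1-p)$. With probability tending to 1, the intervals $I$ of both procedures lie in $[p - \varepsilon, p + \varepsilon]$, which also implies the size condition. Given this event, the outputs differ with probability at most $2t\varepsilon$. Since $\varepsilon$ can be arbitrarily small, Eq. (1) follows.

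*Rate of Convergence.* For fixed $m$ and $|R'|$, the order $1/|S|$ cannot be improved in general. Take $m = 1$, $\vec p = [0,1]$, and $|R'| = 2$, and write $q = |S'|/|S|$. Exactly one record has count 1 with probability $2q(1-q)|S|/(|S|-1)$ under naive sampling, and with probability $2q(1-q)$ under CD sampling. The difference is $2q(1-q)/(|S|-1)$.

*Large Outer Samples.* Under its size condition, Theorem 4.1 gives convergence whenever $m|R'| = o(\sqrt{|S|})$, even if $m$, $\vec p$, and $|R'|$ vary and the sampling ratio has no limit. Like the original theorem, it gives no guarantee when $|R'|$ is proportional to $|S|$.

## 5. RELATED WORK

*Antijoin Cardinality Estimation.* Joshi and Jermaine [2009] developed a superpopulation estimator for subset-based queries that relies on naive simulation. The closest work to this article is Rusu et al. [2015]. CD sampling, the limit in Eq. (1), and the reduction to a common set of classes all come from there.

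*Sampling With and Without Replacement.* Freedman [1977] compares these two schemes through the probability of a repeated draw. For $k$ draws from $N$ balls, this gives a bound of order $k^2/N$, the same order as Eq. (2). For a bounded number of colors, Diaconis and Freedman [1980] obtain order $k/N$. Stam [1978] and Johnson et al. [2024] give bounds in relative entropy. Such results suggest another route to Eq. (1), in which each procedure is compared with independent binomial counts. That route needs the approximation theorem, a separate estimate for the random drift of $N_{S'}/N_S$, and an accumulation of errors over the records. In our proof, the single interval $I$ does all of this work, and no intermediate distribution appears.

*Coupling.* Generating two random variables from one uniform number is standard, as is bounding the distance between their distributions by the probability that they differ [Lindvall 1992]. Coupling trial by trial and then taking a union bound is familiar from Poisson approximation [Hodges and Le Cam 1960]. Schinazi [2026] gives a recent account of Poisson approximation with shared uniform numbers. We apply this pattern to trials whose probabilities depend on the past.

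## 6. CONCLUSIONS AND FUTURE WORK

The CD sampling theorem follows from one observation: an urn that has lost few balls has nearly its original proportion of red. Shared random numbers turn this observation into a complete proof, with an explicit error bound under the size condition of Theorem 4.1. We have not tried to optimize the dependence on $m|R'|$. A sharp bound for larger outer samples would bring the guarantee closer to the sample sizes used in practice.
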